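\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\fn{{\mathfrak n}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title[Sharp degree bounds for SOS certificates with a denominator]{Sharp Degree Bounds for Sum-of-Squares Certificates with a Denominator over Nonsingular Finite Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $g_1,\ldots,g_n$ be real polynomials in $n$ variables with Jacobian determinant $J$, and let $\fn=\sum_i(\deg g_i-1)$. When there is no solution at infinity, Hua and Qu showed that sums of squares of degree $2\fn$ suffice for optimization over $g_1=\cdots=g_n=0$. On the hypercube, about half of this degree is known to suffice. We show that this halving is a general phenomenon once the right denominator is inserted. If a scalar or symmetric matrix polynomial $F$ of degree $r$ is positive semidefinite on a set of nonsingular real solutions, then $|J|F$ agrees on that set with a sum of squares of degree at most $\fn+r$. For matrix polynomials with $2\le r\le\fn$, this degree is optimal on every system whose solutions are all real and nonsingular, with none at infinity. If moreover $\fn+r$ is odd, then $|J|$ is the only universal denominator that achieves it, up to scaling. The hypercube theorem follows, and it extends to regular orbits of all finite reflection groups. When all complex solutions are nonsingular, we also prove a Positivstellensatz whose sums of squares have degree at most $\fn+1$.
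\end{abstract}
\maketitle

\section{Introduction}

Lasserre's hierarchy \cite{Las01} replaces a polynomial optimization problem by semidefinite programs (SDPs) of increasing order. When the equality constraints have finitely many complex solutions, some member of the hierarchy is exact. Two kinds of explicit bounds on its order are known. The general ones come from interpolation. The ones for the hypercube are half as large, and their proofs use Fourier analysis on a finite abelian group. We show that the smaller bounds come from a duality carried by the nonsingular solutions of any square system. The special feature of the hypercube is that its Jacobian determinant has constant absolute value.

\subsection{Background}
Let $f,g_1,\ldots,g_k,h_1,\ldots,h_m$ be nonconstant elements of $\R[x]=\R[x_1,\ldots,x_n]$, with $k\ge n$. We study
\begin{equation}\label{eq:pop}
f_*:=\min\{f(x):x\in\cF\},
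\end{equation}
where
\[
\cF:=\{x\in\R^n:\ g_1(x)=\cdots=g_k(x)=0,\ h_1(x)\ge0,\ldots,h_m(x)\ge0\}.
\]
Whenever $f_*$ appears, $\cF$ is assumed nonempty. Let $I=\langle g_1,\ldots,g_k\rangle$, and let $V\subset\CC^n$ be its zero set. Put
\[
d_i:=\deg g_i,\qquad \fn:=\sum_{i=1}^n(d_i-1),\qquad
J:=\det\Big(\frac{\partial g_i}{\partial x_j}\Big)_{1\le i,j\le n}.
\]
Let $d_g:=\max_{i>n}d_i$, with $d_g=0$ if $k=n$. For $S\subset[m]:=\{1,\ldots,m\}$, write $h_S:=\prod_{j\in S}h_j$. A matrix polynomial is a \emph{sum of squares} (SOS) if it equals $\sum_iq_iq_i^{T}$ for finitely many real polynomial vectors $q_i$. Its degree is then $2\max_i\deg q_i$. Scalar polynomials are the $1\times1$ case.

Denote by $\cT_D$ the cone of polynomials
\[
\sum_{i=1}^k\lambda_ig_i+\sum_{S\subset[m]}h_S\sigma_S,\qquad \lambda_i\in\R[x],\quad \sigma_S\text{ SOS},
\]
in which every summand has degree at most $D$. Let $\cQ_D\subset\cT_D$ be the cone in which only sets with $|S|\le1$ are used. Lasserre's relaxation of order $d$ maximizes $c$ subject to $f-c\in\cQ_{2d}$.

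We consider two versions with a denominator. The first fixes a polynomial $w$ that is positive on $\cF$ and solves the SDP
\begin{equation}\label{eq:fixed}
\sup\{c:\ w\,(f-c)\in\cT_{2d}\}.
\end{equation}
The second treats $c-f\ge0$ as one more inequality constraint. Writing $\cT_D(c)$ for the resulting cone, it asks for
\begin{equation}\label{eq:free}
\sup\{c:\ -1\in\cT_{2d}(c)\}.
\end{equation}
For each $c$ this is an SDP feasibility problem, in which the multiplier of $f-c$ is an unknown denominator. The supremum can be located by bisection.

\subsection{Related work}
SOS representations modulo radical zero-dimensional ideals were constructed by Parrilo \cite{Par02}. Lasserre \cite{Las02} and Laurent \cite{Lau07} gave degree bounds for grids. Hua and Qu \cite{HQ} extended them to all systems in which $g_1,\ldots,g_n$ have no solution at infinity. For $k=n$ and $m=0$, their bound on the order is $\max(\fn,\lceil\deg f/2\rceil)$, so the squares have degree up to $2\fn$. Baldi, Krick and Mourrain \cite{BKM} replaced $\fn$ by the degree of a basis of $\R[x]/I$ and obtained rational certificates. For a square system with no solution at infinity, that degree is still $\fn$.

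On the hypercube $\{\pm1\}^n$ we have $\fn=n$. Fawzi, Saunderson and Parrilo \cite{FSP} proved Laurent's conjecture \cite{Lau03} that order $\lceil n/2\rceil$ is exact for quadratic forms. Sakaue, Takeda, Kim and Ito \cite{STKI} obtained order $\lfloor(n+r)/2\rfloor$ for objectives of degree $r$. Lower bounds are in \cite{Gri,Lau03,KLM16}. Hua and Qu point out that these improvements depend on a group structure that general systems lack. They also ask for a better bound in the case of gradient ideals. Once inequalities are allowed, level $n$ can be necessary even on the hypercube \cite{KLM17}.

Denominators over finite sets of real points were studied by Blekherman, Gouveia and Pfeiffer \cite{BGP}, and over curves in \cite{BSV}. By counting positive and negative weights of a separating functional, \cite{BGP} shows that an inequality between values of the Hilbert function yields a nonzero SOS denominator. That denominator depends on the objective, and the count does not prevent it from vanishing at some of the points. Our Sections~\ref{sec:dual} and~\ref{sec:corr} build on this counting idea.

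\subsection{Contribution}
We use two conditions, both of which hold for generic $g_1,\ldots,g_n$ of given degrees.

\begin{ass}\label{ass:ns}
$J(v)\ne0$ for every $v\in V$.
\end{ass}

\begin{ass}\label{ass:inf}
The leading forms of $g_1,\ldots,g_n$ have no common zero in $\CC^n\setminus\{0\}$.
\end{ass}

Assumption~\ref{ass:inf} is the one made in \cite{HQ}. In our upper bounds it serves only to control the multipliers $\lambda_i$. Assumption~\ref{ass:ns} is stronger than the rank condition of \cite{HQ}, which concerns only the minimizers. We call the system \emph{totally real} if $k=n$, both assumptions hold, and $V\subset\R^n$.

Our first result provides one denominator for all objectives.

\begin{theorem}\label{thm:main}
Let $F$ denote a real symmetric matrix polynomial, of any size, of degree at most $r$.
\begin{enumerate}
\item[(a)] Let $X$ be any set of real solutions of $g_1=\cdots=g_n=0$ at which $J\ne0$. If $F\succeq0$ on $X$, then $|J|F$ agrees on $X$ with an SOS of degree at most $\fn+r$.
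\item[(b)] Suppose that Assumption~\ref{ass:ns} holds, and put $e:=\sum_{j=1}^m\lceil\deg h_j/2\rceil$. There is a polynomial $w$ of degree at most $\fn$, depending only on the constraints, that is positive on $\cF$, vanishes on $V\setminus\cF$, and has the following property. If $F\succeq0$ on $\cF$, then
\[
wF\equiv\sum_{S\subset[m]}h_S\Sigma_S\pmod I
\]
for SOS matrices $\Sigma_S$ with $\deg(h_S\Sigma_S)\le\fn+e+r$. If $m=0$, we may take $w=|J|$ on $\cF$.
\end{enumerate}
\end{theorem}

Part (a) assumes nothing about the other solutions, which may be singular, nonisolated or at infinity. On the hypercube $|J|$ is constant, and (a) becomes the bound of \cite{STKI}.

Our second result shows that (a) is exactly optimal on each totally real system, and that the Jacobian is forced as the denominator.

\begin{theorem}\label{thm:opt}
Let the system be totally real, let $2\le r\le\fn$, and put $t:=\lfloor(\fn+r)/2\rfloor$.
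\begin{enumerate}
\item[(a)] There is a symmetric matrix polynomial $F$ of degree at most $r$, positive definite on $V$, such that for no nonzero function $w:V\to\R$ does $wF$ agree on $V$ with an SOS of degree less than $2t$.
\item[(b)] Let $\fn+r$ be odd and let $w:V\to\R$. Suppose that $wF$ agrees on $V$ with an SOS of degree at most $2t$ for every symmetric matrix polynomial $F$ of degree at most $r$ that is positive definite on $V$. Then $w$ is a constant multiple of $|J|$.
\end{enumerate}
\end{theorem}

In the setting of (b), the hypercube bound therefore holds for matrix polynomials without a denominator if and only if $|J|$ is constant on $V$.

The denominator of Theorem~\ref{thm:main} is described through the solutions. The third result concerns \eqref{eq:free}, which is built from the input polynomials alone.

\begin{theorem}\label{thm:psatz}
Suppose that Assumption~\ref{ass:ns} holds.
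\begin{enumerate}
\item[(a)] If $\cF=\emptyset$, there are SOS polynomials $\sigma_S$ with
\[
-1\equiv\sum_{S\subset[m]}h_S\sigma_S\pmod I,\qquad \deg\sigma_S\le2\lceil\fn/2\rceil.
\]
\item[(b)] If Assumption~\ref{ass:inf} also holds and $\cF\neq\emptyset$, then \eqref{eq:free} has value $f_*$ whenever
\[
2d\ge\max\Big(2\lceil\fn/2\rceil+\deg f+\sum_{j=1}^m\deg h_j,\ \fn+d_g\Big).
\]
\item[(c)] On every totally real system with $\fn\ge1$, the bound in (a) cannot be lowered. One inequality of degree at most $\fn$ suffices to show this.
\end{enumerate}
\end{theorem}

For $k=n$ and one inequality $h\ge0$, the refutation has degree at most $\fn+\deg h+1$ under both assumptions. This is within one of Macaulay's bound for refuting $g_1=\cdots=g_n=h=0$ over $\CC$.

Denominators cannot be dropped in general: Lasserre's original hierarchy can need order $\fn$ for a linear objective on a totally real system (Example~\ref{ex:need}). For refutations that use no products of the inequalities, Theorem~\ref{thm:matroid} determines the worst-case degree of the squares on every finite set of real points.

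\subsection{Organization}
Section~\ref{sec:pre} introduces the Bezoutian and recalls two known results. Section~\ref{sec:fold} constructs the representation with a fixed denominator. Section~\ref{sec:bound} proves Theorems~\ref{thm:main} and~\ref{thm:opt}, and Section~\ref{sec:dual} proves Theorem~\ref{thm:psatz} on the moment side. Section~\ref{sec:app} treats gradient ideals and reflection groups. Section~\ref{sec:disc} contains examples and the results without products. Section~\ref{sec:concl} lists what remains open, and the appendix holds one deferred proof.

\section{Notations and preliminaries}\label{sec:pre}

For a finite set $Y\subset\CC^n$, let $H_Y(t)$ be the dimension of the space of functions on $Y$ given by complex polynomials of degree at most $t$. For $t<0$ this space is zero. The \emph{interpolation degree} of $Y$ is the least $t$ with $H_Y(t)=|Y|$. For a complex polynomial $q$, we write $\bar q$ for the polynomial with conjugate coefficients.

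A polynomial $B(x,y)$ with real coefficients is a \emph{diagonal kernel} for $Y$ if $B(u,v)=0$ for all distinct $u,v\in Y$, and $B(v,v)\ne0$ for all $v\in Y$. Its degree always means the total degree in $x$ and $y$ together. The classical Bezoutian (see \cite{BCRS}) provides such a kernel.

\begin{lemma}\label{l:bez}
There is $B\in\R[x,y]$ of degree at most $\fn$ with $B(x,x)=J(x)$, such that $B(u,v)=0$ for any two distinct complex solutions $u,v$ of $g_1=\cdots=g_n=0$.
\end{lemma}
\begin{proof}
For $i,j\in[n]$, put
\[
M_{ij}(x,y):=\int_0^1\frac{\partial g_i}{\partial x_j}\big(y+\tau(x-y)\big)\,d\tau .
\]
This polynomial has degree at most $d_i-1$, and $g_i(x)-g_i(y)=\sum_jM_{ij}(x,y)(x_j-y_j)$. Let $B:=\det M$. For distinct solutions $u,v$, the matrix $M(u,v)$ annihilates $u-v\ne0$.
\end{proof}

In particular, any set of nonsingular solutions is finite, and the polynomials $B(x,v)/J(v)$ show that its interpolation degree is at most $\fn$. Under Assumption~\ref{ass:ns}, the polynomials $g_1,\ldots,g_n$ generate the maximal ideal of the local ring at each point of $V$. Hence $I$ is radical, and congruence modulo $I$ means equality on $V$.

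The next statement follows from \cite[Theorem 3 and Proposition 1]{HQ}. One first reduces $\lambda_{n+1},\ldots,\lambda_k$ to degree at most $\fn$ and then uses that $g_1,\ldots,g_n$ is an H-basis.

\begin{theorem}[\cite{HQ}]\label{thm:cof}
Under Assumption~\ref{ass:inf}, each $p\in I$ can be written as $\sum_i\lambda_ig_i$ with $\deg(\lambda_ig_i)\le\max(\deg p,\fn+d_g)$.
\end{theorem}

The Euler--Jacobi formula is needed only for the lower bounds.

\begin{theorem}[see {\cite[Chapter 5, \S2]{GH}}]\label{thm:EJ}
If $k=n$ and Assumptions~\ref{ass:ns} and~\ref{ass:inf} hold, then $|V|=d_1\cdots d_n$, and $\sum_{v\in V}q(v)/J(v)=0$ for every polynomial $q$ of degree less than $\fn$.
\end{theorem}

\section{Sum of squares representation with a fixed denominator}\label{sec:fold}

In this section the variables may carry positive integer weights, and degrees are weighted degrees. Let $W\subset\CC^N$ be a finite set stable under conjugation. Suppose that $W$ has a diagonal kernel $B$ of degree at most $s$, where $x_i$ and $y_i$ have the same weight. Put $\beta(v):=B(v,v)$.

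Write $W=X\sqcup Y\sqcup\overline Y$, where $X=W\cap\R^N$ and $Y$ contains one point of each nonreal conjugate pair. On $X$ the function $\beta$ is real, and we set $\varepsilon:=\sign\beta$. Fix $p\ge1$. Let $\cH$ be the space of maps $X\to\CC^p$, with inner product
\[
\langle a,b\rangle:=\sum_{v\in X}\frac{b(v)^*a(v)}{|\beta(v)|}.
\]
For an integer $j$, let $P_j\subset\cH$ consist of the restrictions to $X$ of complex polynomial vectors that have degree at most $j$ and vanish on $Y$.

The key fact is that a change of signs turns functions of high degree into functions of low degree.

\begin{lemma}\label{l:reflect}
If $a\in\cH$ is orthogonal to $P_j$, then $\varepsilon a\in P_{s-1-j}$.
\end{lemma}
\begin{proof}
We argue on each component, so let $p=1$. Consider the functional
\[
\Lambda(q):=\sum_{v\in X}\frac{a(v)q(v)}{|\beta(v)|}
\]
on complex polynomials. If $\deg q\le j$ and $q$ vanishes on $\overline Y$, then $\bar q$ vanishes on $Y$, and so $\Lambda(q)=\langle a,\bar q|_X\rangle=0$. By linear algebra there are scalars $c_v$ such that
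\[
\widetilde\Lambda(q):=\Lambda(q)+\sum_{v\in\overline Y}c_vq(v)
\]
vanishes on all polynomials of degree at most $j$.

Apply $\widetilde\Lambda$ to $B(x,y)$ in the variables $y$. This gives
\[
Q(x)=\sum_{v\in X}\frac{a(v)}{|\beta(v)|}B(x,v)+\sum_{v\in\overline Y}c_vB(x,v).
\]
Only monomials of $B$ with $y$-degree at least $j+1$ contribute, so $\deg Q\le s-1-j$. Since $B$ is a diagonal kernel, $Q$ vanishes on $Y$ and equals $\varepsilon a$ on $X$.
\end{proof}

The next proof splits a banded positive operator into two pieces and multiplies one piece by a sign. This follows the pattern of \cite{FSP}, where the splitting is chordal and the sign is a group character.

\begin{prop}\label{p:fold}
Let $w=|\beta|$ on $X$ and $w=0$ on $W\setminus X$. Let $F$ be a real symmetric $p\times p$ matrix polynomial of degree at most $r$ with $F\succeq0$ on $X$. Then $wF=\sum_iq_iq_i^T$ on $W$, for real polynomial vectors $q_i$ of degree at most $t:=\lfloor(s+r)/2\rfloor$.
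\end{prop}
\begin{proof}
Let $R$ be the self-adjoint operator on $\cH$ given by $(Ra)(v)=F(v)^{1/2}a(v)$, and let $E:=R(P_{t-r})$. Choose an orthonormal basis $(a_i)$ of $\cH$ in which each vector lies in $E$ or in $E^\perp$. Every orthonormal basis satisfies $\sum_ia_i(v)a_i(v)^*=|\beta(v)|\,\mathrm{Id}_p$. Therefore
\begin{equation}\label{eq:parseval}
\sum_i(Ra_i)(v)\,(Ra_i)(v)^*=|\beta(v)|F(v),\qquad v\in X.
\end{equation}

If $a_i\in E$, write $a_i=Rb$ with $b\in P_{t-r}$. Then $Ra_i=Fb\in P_t$. If $a_i\in E^\perp$, then $Ra_i$ is orthogonal to $P_{t-r}$. Lemma~\ref{l:reflect} gives $\varepsilon Ra_i\in P_{s-1-t+r}$, and this space lies in $P_t$ because $2t\ge s+r-1$.

The factor $\varepsilon$ does not change any term of \eqref{eq:parseval}. Hence there are complex polynomial vectors $u_i$, of degree at most $t$ and vanishing on $Y$, with $\sum_iu_i(v)u_i(v)^*=w(v)F(v)$ for $v\in X$. Write $u_i=u_i'+\sqrt{-1}\,u_i''$, where $u_i'$ and $u_i''$ have real coefficients. Then
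\[
\sum_i\big(u_i'u_i'^{\,T}+u_i''u_i''^{\,T}\big)=\frac12\sum_i\big(u_i\bar u_i^{\,T}+\bar u_iu_i^{T}\big).
\]
On $X$, the right side is the real part of $wF$, which is $wF$. It vanishes on $Y$ because the $u_i$ do, and on $\overline Y$ because the $\bar u_i$ do.
\end{proof}

\section{Effective degree bound and its optimality}\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{p:fold} for $W=X$, with the kernel of Lemma~\ref{l:bez}.

For (b), choose $\eta>0$ so small that each $\tilde h_j:=h_j+\eta$ has no zero on $V$ and is negative at every real point of $V$ where $h_j$ is negative. Introduce variables $z_j$ of weight $e_j:=\lceil\deg h_j/2\rceil$, give each $x_i$ weight one, and put
\[
W:=\{(v,z)\in V\times\CC^m:\ z_j^2=\tilde h_j(v)\text{ for all }j\in[m]\}.
\]
A point $(v,z)\in W$ is real if and only if $v\in\cF$. With $B$ as in Lemma~\ref{l:bez}, the polynomial
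\[
B(x,y)\prod_{j=1}^m\frac{z_j+z_j'}{2}
\]
is a diagonal kernel for $W$ of weighted degree at most $\fn+e$. Its diagonal value at $(v,z)$ is $J(v)z_1\cdots z_m$.

Define $w:=|J|(\tilde h_1\cdots\tilde h_m)^{1/2}$ on $\cF$ and $w:=0$ on $V\setminus\cF$. This function is represented by the real polynomial $\sum_{v\in\cF}w(v)B(x,v)/J(v)$, of degree at most $\fn$. Proposition~\ref{p:fold} gives $wF=\sum_iq_iq_i^T$ on $W$, where each $q_i(x,z)$ has weighted degree at most $t=\lfloor(\fn+e+r)/2\rfloor$.

Replacing $z_j^2$ by $\tilde h_j$ does not raise the weighted degree. We may therefore assume that
\[
q_i=\sum_{S\subset[m]}q_{i,S}(x)\prod_{j\in S}z_j,\qquad \deg q_{i,S}\le t-\sum_{j\in S}e_j .
\]
Averaging over the $2^m$ points of $W$ above each $v\in V$ removes the cross terms. Thus
\[
wF=\sum_{S\subset[m]}\tilde h_S\sum_iq_{i,S}q_{i,S}^T\quad\text{on }V,
\]
and each summand has degree at most $2t$. Finally, $\tilde h_S$ is a nonnegative combination of the $h_{S'}$ with $S'\subset S$.
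\end{proof}

\begin{corollary}\label{c:fixed}
Under Assumptions~\ref{ass:ns} and~\ref{ass:inf}, let $w$ be as in Theorem~\ref{thm:main}(b). If $2d\ge\fn+\max(e+\deg f,d_g)$, then \eqref{eq:fixed} has value $f_*$, and the value is attained.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:cof} give $w(f-f_*)\in\cT_{2d}$. No larger $c$ is feasible, because $w>0$ on $\cF$.
\end{proof}

We turn to lower bounds. The first lemma is the kind of inequality that Blekherman \cite{Ble} derived from Cayley--Bacharach relations.

\begin{lemma}\label{l:polygon}
Let $X\subset\R^n$ be finite, and let $c_u\in\R$ satisfy $\sum_{u\in X}c_uq(u)=0$ whenever $\deg q\le D$. Then every SOS polynomial $\sigma$ of degree at most $2D$ satisfies
\[
|c_v|\sqrt{\sigma(v)}\le\sum_{u\ne v}|c_u|\sqrt{\sigma(u)},\qquad v\in X.
\]
\end{lemma}
\begin{proof}
Write $\sigma=\|q\|^2$ for a polynomial vector $q$ of degree at most $D$. Apply the triangle inequality to $\sum_uc_uq(u)=0$.
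\end{proof}

The second lemma is a linearization, which trades degree for matrix size.

\begin{lemma}\label{l:lin}
Let $X\subset\R^n$ be finite, $r\ge2$ and $j\ge0$. Let $p$ be a polynomial of degree at most $r+2j$ that is positive on $X$. There is a symmetric matrix polynomial $F$ of degree at most $r$, positive definite on $X$, with the following property. For any function $w$, if $wF$ agrees on $X$ with an SOS of degree at most $2t$, then $wp$ agrees on $X$ with an SOS of degree at most $2(t+j)$.
\end{lemma}
\begin{proof}
Let $\mu(x)=(x^\alpha)_{|\alpha|\le j}$. Each monomial of $p$ is a product of three monomials of degrees at most $j$, $r$ and $j$. Hence $p=\mu^TC\mu$ for a symmetric matrix polynomial $C$ of degree at most $r$.

Let $\Phi(x)$ be the matrix of the linear map
\[
(y_\alpha)_{|\alpha|\le j}\longmapsto\big(y_{\alpha+\mathbf e_i}-x_iy_\alpha\big)_{|\alpha|<j,\ i\in[n]},
\]
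where $\mathbf e_i$ is the $i$th unit vector. Its entries are affine in $x$, and its kernel at each real point $v$ is spanned by $\mu(v)$. For $v\in X$, the matrix $C(v)$ is positive definite on this kernel. So $F:=C+K\Phi^T\Phi$ is positive definite on $X$ for large $K$.

We have $\mu^TF\mu=p$. Thus $wF=\sum_iq_iq_i^T$ on $X$ implies $wp=\sum_i(\mu^Tq_i)^2$ on $X$.
\end{proof}

These lemmas give a lower bound on every finite set of real points.

\begin{prop}\label{p:lower}
Let $X\subset\R^n$ be finite with interpolation degree $\theta$, and let $2\le r\le\theta$. Let $(c_u)_{u\in X}$ be a nonzero real relation on the polynomials of degree less than $\theta$, with support $Z$. There is a symmetric matrix polynomial $F$ of degree at most $r$, positive definite on $X$, with the following property. If $wF$ agrees on $X$ with an SOS of degree less than $2\lfloor(\theta+r)/2\rfloor$, then $w=0$ on $Z$.
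\end{prop}
\begin{proof}
Put $j:=\lceil(\theta-r)/2\rceil$. Then $r+2j\ge\theta$ and $\lfloor(\theta+r)/2\rfloor+j=\theta$. For each $v\in Z$, choose a polynomial $p_v$ of degree at most $\theta$ with
\[
p_v(v)=c_v^{-2},\qquad p_v(u)=(|Z|c_u)^{-2}\ \text{ for }u\in Z\setminus\{v\},\qquad p_v=1\ \text{ on }X\setminus Z.
\]
Let $F$ be the block diagonal matrix whose blocks are given by Lemma~\ref{l:lin} for the $p_v$.

Suppose that $wF$ has a representation as in the statement. Then $w\ge0$, and each diagonal block has such a representation. So each $wp_v$ agrees on $X$ with an SOS of degree at most $2(\theta-1)$. Take $v\in Z$ at which $w|_Z$ is largest. Lemma~\ref{l:polygon} gives
\[
\sqrt{w(v)}\le\frac1{|Z|}\sum_{u\in Z\setminus\{v\}}\sqrt{w(u)}\le\frac{|Z|-1}{|Z|}\sqrt{w(v)} .
\]
Hence $w(v)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{l:bez} and Theorem~\ref{thm:EJ}, the interpolation degree of $V$ is $\fn$, and $c_v=1/J(v)$ is a relation in degree $\fn-1$ with support $V$. Part (a) now follows from Proposition~\ref{p:lower}.

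For (b), taking $F=1$ shows that $w\ge0$. Put $j:=(\fn-1-r)/2$. This is a nonnegative integer, and $r+2j=t+j=\fn-1$. Since $\sum_v1/J(v)=0$, the function $J$ takes both signs on $V$. Take any $u,v\in V$ with $J(u)>0>J(v)$, and set
\[
p(x):=B(x,u)-B(x,v).
\]
The terms of $B$ of $x$-degree $\fn$ do not involve $y$, so $\deg p\le\fn-1$. Also $p=|J|$ at $u$ and at $v$, and $p=0$ elsewhere on $V$.

By Lemma~\ref{l:lin}, for every $\eta>0$ the function $w(p+\eta)$ agrees on $V$ with an SOS of degree at most $2(\fn-1)$. Apply Lemma~\ref{l:polygon} at $u$ and at $v$, and let $\eta\to0$. The two inequalities give
\[
\frac{w(u)}{|J(u)|}=\frac{w(v)}{|J(v)|}.
\]
This holds for every pair at which $J$ has opposite signs, so $w/|J|$ is constant.
\end{proof}

\section{Effective degree bound from the moment side}\label{sec:dual}

The diagonal kernel controls the Hilbert function of every subset of $V$. The argument is the rank estimate of Croot, Lev and Pach \cite{CLP}, applied to the Bezoutian.

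\begin{lemma}\label{l:half}
Under Assumption~\ref{ass:ns}, every nonempty $Y\subset V$ satisfies $2H_Y(t)>|Y|$ for $t=\lceil\fn/2\rceil$.
\end{lemma}
\begin{proof}
The matrix $(B(u,v))_{u,v\in Y}$ is diagonal and invertible. Each monomial of $B$ has $x$-degree at most $t$ or $y$-degree at most $t-1$. Splitting $B$ accordingly and comparing ranks gives
\[
|Y|\le H_Y(t)+H_Y(t-1).
\]
This proves the claim if $H_Y(t-1)<H_Y(t)$. Otherwise, the functions of degree at most $t$ on $Y$ contain $1$ and are stable under multiplication by each $x_i$. Then $H_Y(t)=|Y|$, and the claim holds as well.
\end{proof}

For a finite set $Y$ stable under conjugation, let $A_Y$ be the real algebra of functions $a:Y\to\CC$ with $a(\bar v)=\overline{a(v)}$. It has dimension $|Y|$, and the real polynomials of degree at most $t$ give a subspace of dimension $H_Y(t)$. Every real linear functional on $A_Y$ has the form $a\mapsto\sum_v\omega(v)a(v)$ with $\omega\in A_Y$.

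\begin{lemma}\label{l:sig}
Let $\omega\in A_Y$ have no zero, and suppose that $\sum_{v\in Y}\omega(v)q(v)^2\ge0$ for all $q\in\R[x]$ of degree at most $t$. Then
\[
\sum_{v\in Y\cap\R^n}\sign\omega(v)\ \ge\ 2H_Y(t)-|Y|.
\]
\end{lemma}
\begin{proof}
The quadratic form $a\mapsto\sum_v\omega(v)a(v)^2$ on $A_Y$ is nondegenerate. Each nonreal pair contributes one positive and one negative square, so the left side is the signature of this form. The form is nonnegative on a subspace of dimension $H_Y(t)$. It therefore has at most $|Y|-H_Y(t)$ negative squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psatz}]
(a) As in the proof of Theorem~\ref{thm:main}, we may replace each $h_j$ by $h_j+\eta$ and assume that no $h_j$ vanishes on $V$. Put $t:=\lceil\fn/2\rceil$. Let $C\subset A_V$ be the convex cone of functions $\sum_Sh_S\sigma_S$ with $\sigma_S$ SOS of degree at most $2t$. We show that $C=A_V$, which gives $-1\in C$.

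If $C\ne A_V$, some nonzero functional $a\mapsto\sum_v\omega(v)a(v)$ is nonnegative on $C$. Let $Y\ne\emptyset$ be the support of $\omega$. For each $S\subset[m]$, apply Lemma~\ref{l:sig} to $h_S\omega$ on $Y$. Together with Lemma~\ref{l:half}, it gives
\[
\sum_{v\in Y\cap\R^n}\sign\big(h_S(v)\omega(v)\big)>0.
\]
Summing over all $S$, we obtain
\[
\sum_{v\in Y\cap\R^n}\sign\omega(v)\prod_{j=1}^m\big(1+\sign h_j(v)\big)>0.
\]
But $\cF=\emptyset$, so every real point of $V$ makes some factor of the product vanish. The left side is therefore zero, a contradiction.

(b) Let $c<f_*$. The constraints together with $c-f\ge0$ are infeasible. Part (a) and Theorem~\ref{thm:cof} give $-1\in\cT_{2d}(c)$. For $c\ge f_*$, evaluation at a minimizer shows that $-1\notin\cT_{2d}(c)$.

(c) Let $V_+$ and $V_-$ be the parts of $V$ where $J>0$ and $J<0$. Put $\Lambda_\pm(q):=\sum_{v\in V_\pm}q(v)/|J(v)|$. By Theorem~\ref{thm:EJ}, the two functionals agree in degrees less than $\fn$. Choose $h$ of degree at most $\fn$ with $h=-1$ on $V_+$ and $h=-2$ on $V_-$. Then $h\ge0$ is infeasible on $V$.

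Put $\Lambda:=2\Lambda_+-\Lambda_-$. If $\deg q<\lceil\fn/2\rceil$, then $\deg q^2<\fn$, and so
\[
\Lambda(q^2)=\Lambda_+(q^2)\ge0,\qquad \Lambda(hq^2)=-2\Lambda_+(q^2)+2\Lambda_-(q^2)=0.
\]
Since $\Lambda(1)>0$, no identity $-1\equiv\sigma_0+h\sigma_1$ can use only such squares.
\end{proof}

\section{Applications to gradient ideals and reflection groups}\label{sec:app}

Nie, Demmel and Sturmfels \cite{NDS} proposed to minimize a polynomial over its critical points. For degree $D$ and $n\ge2$, the certificates of \cite{HQ} have degree up to $2n(D-2)$ when $D\ge4$. A denominator roughly halves this for large $n$.

\begin{corollary}\label{c:grad}
Let $f$ be bounded below on $\R^n$ and have even degree $D\ge2$. Suppose that its leading form has no nonzero complex critical point, and that all complex critical points of $f$ are nondegenerate. Then $c<\min f$ if and only if
\[
\sigma_1(f-c)=1+\sigma_0+\sum_{i=1}^n\lambda_i\frac{\partial f}{\partial x_i}
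\]
for some SOS $\sigma_0,\sigma_1$ and polynomials $\lambda_i$, with every term of degree at most $n(D-2)+D$.
\end{corollary}
\begin{proof}
The leading form is nonnegative, and any nonzero real zero of it would be a critical point. So it is positive definite, and $f$ attains its minimum at a critical point. The equations $g_i=\partial f/\partial x_i$ satisfy both assumptions, and $\fn=n(D-2)$ is even. The claim is now the equivalence shown in the proof of Theorem~\ref{thm:psatz}(b).
\end{proof}

The next application needs no denominator, so it concerns Lasserre's original hierarchy.

\begin{corollary}\label{c:cox}
Let $G\subset O(n)$ be a finite reflection group with $N$ reflections, and let $X$ be the orbit of a point that lies on no reflecting hyperplane. Every symmetric matrix polynomial of degree at most $r$ that is positive semidefinite on $X$ agrees on $X$ with an SOS of degree at most $2\lfloor(N+r)/2\rfloor$. For $2\le r\le N$, this bound is optimal for matrix polynomials.
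\end{corollary}
\begin{proof}
Let $\pi_1,\ldots,\pi_n$ be basic homogeneous invariants, take $a\in X$, and set $g_i:=\pi_i-\pi_i(a)$. We use the following standard facts \cite[Chapter 3]{Hum}. The fibres of $(\pi_1,\ldots,\pi_n)$ in $\CC^n$ are the orbits of $G$. We have $\sum_i(\deg\pi_i-1)=N$. The Jacobian $J$ is a product of $N$ linear forms defining the reflecting hyperplanes.

Hence the system is totally real, with $V=X$ and $\fn=N$. By the chain rule $J(\gamma x)=\pm J(x)$ for $\gamma\in G$, so $|J|$ is constant on $X$. Apply Theorems~\ref{thm:main} and~\ref{thm:opt}.
\end{proof}

The group $\{\pm1\}^n$ gives the hypercube. For the symmetric group, every nonnegative polynomial of degree $r$ on the permutations of $(1,\ldots,n)$ is a sum of squares of polynomials of degree at most $\lfloor(\binom n2+r)/2\rfloor$ on that set.

\section{Discussions}\label{sec:disc}

\subsection{Examples}
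Totally real systems form a nonempty open set for every choice of degrees. For instance, each $g_i$ may be a product of $d_i$ generic real affine forms. Our first example is a totally real system on which the denominator matters.

\begin{example}\label{ex:need}
Fix degrees with $d_1\ge2$ and $\fn\ge2$. For $0<\delta<1$, let
\begin{align*}
g_1&=x_1(x_1-\delta-x_2-\cdots-x_n)\prod_{a=1}^{d_1-2}(x_1-\fn-a),\\
g_i&=\prod_{a=0}^{d_i-1}(x_i-a),\qquad i=2,\ldots,n.
\end{align*}
The system is totally real, and $f=x_1+\cdots+x_n$ has $f_*=0$, attained at the origin. As $\delta\to0$, the quantity $\sqrt f/|J|$ grows like $\delta^{-1/2}$ at the solution $(\delta,0,\ldots,0)$. It is zero at the origin and stays bounded at all other solutions.

Fix a small $\delta$. For all small $\eta>0$, the function $f+\eta$ violates the inequality of Lemma~\ref{l:polygon} with $c_v=1/J(v)$ and $D=\fn-1$. So Lasserre's relaxation is not exact at any order below $\fn$. By Corollary~\ref{c:fixed}, the relaxation \eqref{eq:fixed} with $w=|J|$ is exact at order $\lceil(\fn+1)/2\rceil$.
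\end{example}

\begin{example}
Theorem~\ref{thm:main}(b) fails without nonsingularity. Take $n=k=1$, $m=0$, $g_1=x^2$ and $F=x$. An SOS vanishing at $0$ is divisible by $x^2$. So $wF$ is not an SOS modulo $I$ when $w(0)>0$.
\end{example}

\subsection{Correlation of points}\label{sec:corr}
Hua and Qu observed that degree bounds reflect dependencies among the points. For refutations that use no products of the inequalities, this relation can be made exact.

\begin{theorem}\label{thm:matroid}
Let $X\subset\R^n$ be finite, $m\ge1$ and $t\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Whenever polynomials $h_1,\ldots,h_m$, of any degrees, are not simultaneously nonnegative at any point of $X$, there are SOS polynomials $\sigma_0,\ldots,\sigma_m$ of degree at most $2t$ with $-1=\sigma_0+\sum_{j=1}^mh_j\sigma_j$ on $X$.
\item[(ii)] Every nonempty $Y\subset X$ satisfies $(m+1)H_Y(t)>m|Y|$.
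\end{enumerate}
\end{theorem}
\begin{proof}
Put $h_0:=1$. Assume (ii), and suppose that (i) fails. As in the proof of Theorem~\ref{thm:psatz}(a), we may assume that no $h_j$ vanishes on $X$. We then obtain a real function $\omega$, with support $Y\ne\emptyset$, such that
\[
\sum_{v\in Y}h_j(v)\omega(v)q(v)^2\ge0\qquad(0\le j\le m,\ \deg q\le t).
\]
By Lemma~\ref{l:sig}, each $h_j\omega$ is negative at no more than $|Y|-H_Y(t)$ points. By infeasibility, at each point of $Y$ at least one of these $m+1$ functions is negative. So $|Y|\le(m+1)(|Y|-H_Y(t))$, which contradicts (ii).

Conversely, let $Y$ be a minimal nonempty set with $(m+1)H_Y(t)\le m|Y|$. Consider the matroid on $Y$ with rank function $S\mapsto H_S(t)$. Its dual has rank function
\[
\rho(S)=|S|-H_Y(t)+H_{Y\setminus S}(t).
\]
For $S\ne\emptyset$, minimality gives $(m+1)H_{Y\setminus S}(t)\ge m|Y\setminus S|$, and hence $(m+1)\rho(S)\ge|S|$. By Edmonds' covering theorem \cite{Edm}, this inequality implies that $Y$ is a union of $m+1$ independent sets of the dual matroid. Their complements $Z_0,\ldots,Z_m$ have empty intersection and satisfy $H_{Z_j}(t)=H_Y(t)$. After adding $Y\setminus Z_1$ to $Z_0$, they also cover $Y$.

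Let $\omega_j=K$ on $Z_j$ and $\omega_j=-1$ on $Y\setminus Z_j$. For large $K$, each form $\sum_{v\in Y}\omega_j(v)q(v)^2$ is positive definite on the functions of degree at most $t$ on $Y$. For $j\in[m]$, choose $h_j$ equal to $\omega_j/\omega_0$ on $Y$ and to $-1$ on $X\setminus Y$. At each point of $Y$, both signs occur among $\omega_0,\ldots,\omega_m$. So the inequalities $h_j\ge0$ are infeasible on $X$. The functional $q\mapsto\sum_{v\in Y}\omega_0(v)q(v)$ is positive at $1$ and nonnegative on each $h_j\sigma_j$. Thus (i) fails.
\end{proof}

\subsection{The grid case}
On a grid, condition (ii) reduces to a tail probability.

\begin{corollary}\label{c:grid}
Let $X=X_1\times\cdots\times X_n$ with $X_i\subset\R$ and $|X_i|=d_i\ge2$. Let $\alpha$ be uniformly distributed on $\prod_i\{0,\ldots,d_i-1\}$. Then Theorem~\ref{thm:matroid}(i) holds if and only if $\Pr(|\alpha|>t)<1/(m+1)$. In particular, it holds for
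\[
t=\Big\lfloor\frac{\fn}{2}+\Big(\frac{\ln(m+1)}2\sum_{i=1}^n(d_i-1)^2\Big)^{1/2}\Big\rfloor .
\]
\end{corollary}
\begin{proof}
We use the argument of Nie and Wang \cite{NW}. For $Y\subset X$, the exponents of the standard monomials of its vanishing ideal, in a graded order, form a down-closed subset of $\prod_i\{0,\ldots,d_i-1\}$. This subset has $|Y|$ elements, of which $H_Y(t)$ have degree at most $t$. Down-closed sets are positively correlated by Harris' inequality, so
\[
H_Y(t)\ge|Y|\Pr(|\alpha|\le t),
\]
with equality for $Y=X$. This proves the equivalence. The explicit value follows from Hoeffding's inequality, since $|\alpha|$ has mean $\fn/2$.
\end{proof}

For example, Lasserre's original hierarchy refutes every infeasible $0/1$ program with $m$ linear inequalities at order at most $n/2+\sqrt{n\ln(m+1)/2}+1$.

The inequality in Theorem~\ref{thm:psatz}(c) may have high degree. On integer grids, a quadratic one already shows sharpness. For $d_i=2$, the following is due to Grigoriev \cite{Gri}.

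\begin{prop}\label{p:knap}
Let $k=n$ and $g_i=\prod_{a=0}^{d_i-1}(x_i-a)$, and suppose that $\fn=2t\ge2$. Put $\ell:=x_1+\cdots+x_n-t-\frac12$, and impose the single inequality $h_1:=-\ell^2\ge0$. Then $-1\in\cQ_{\fn+2}$ and $-1\notin\cQ_{\fn}$.
\end{prop}

\section{Conclusion and perspectives}\label{sec:concl}

Over nonsingular finite varieties, a denominator lowers the degree of SOS certificates from about $2\fn$ to about $\fn$, plus terms coming from the objective and the inequalities. Both upper bounds rest on the fact that the Bezoutian has degree $\fn$ in its two sets of variables together. On each totally real system, the resulting degree is optimal for matrix polynomials of degree between $2$ and $\fn$.

Several questions are not settled here. First, Theorem~\ref{thm:opt} uses large matrices. We have no comparable lower bound, valid on every totally real system, for scalar objectives of fixed degree. Second, we have not proved Theorem~\ref{thm:psatz} when singular solutions are present, since the Bezoutian then vanishes at points of the diagonal. Third, when $V$ has positive dimension, Theorem~\ref{thm:main}(a) gives an identity on the nonsingular real solutions only. It does not give a certificate modulo $I$, so it does not bound the order of exactness for general systems with finitely many real solutions.

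\appendix
\section{Proof of Proposition~\ref{p:knap}}

The function $\ell$ has no zero on $V$, so $\cF=\emptyset$. Theorems~\ref{thm:psatz}(a) and~\ref{thm:cof} give $-1\in\cQ_{\fn+2}$.

For the lower bound we compute a signature, in the manner of \cite{Kho}. Put
\[
\Lambda(q):=\sum_{v\in V}\frac{q(v)}{J(v)\ell(v)},
\]
and consider the nondegenerate quadratic form $a\mapsto\Lambda(a^2)$ on $\R^V$. Let $|v|$ be the coordinate sum of $v$, and let $b_j$ be the number of $v\in V$ with $|v|=j$. Then $b_j=b_{2t-j}$ and $H_V(j)=b_0+\cdots+b_j$. Since $\fn$ is even,
\begin{equation}\label{eq:gridJ}
\frac1{J(v)}=(-1)^{|v|}\prod_{i=1}^n\frac1{(d_i-1)!}\binom{d_i-1}{v_i}.
\end{equation}
The signature of the form is therefore $\sum_j(-1)^j\sign(j-t-\frac12)\,b_j$. The terms $j$ and $2t-j$ cancel for $j\ne t$, which leaves $(-1)^{t+1}b_t$.

Let $U_j\subset\R^V$ be the space of functions of degree at most $j$, and let $N:=\ell\,U_{t-1}\subset U_t$. By Theorem~\ref{thm:EJ}, $N$ is orthogonal to $U_t$. Moreover,
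\[
\dim N+\dim U_t=H_V(t-1)+H_V(t)=|V|.
\]
So $N$ is totally isotropic and $U_t=N^\perp$. The induced form on $U_t/N$ has the same signature $(-1)^{t+1}b_t$, and this quotient has dimension $b_t$. It is therefore definite.

Thus $(-1)^{t+1}\Lambda$ is nonnegative on every SOS of degree at most $\fn$. It vanishes on $I$. By Theorem~\ref{thm:EJ}, it also vanishes on every multiple of $\ell$ of degree at most $\fn$. Hence it is nonnegative on $\cQ_\fn$, and in particular at $1$. By \eqref{eq:gridJ} and Vandermonde's convolution, $\Lambda(1)$ is a nonzero multiple of
\[
\sum_{j=0}^{2t}\binom{2t}{j}\frac{(-1)^j}{j-t-\frac12}=\frac{(2t)!}{\prod_{j=0}^{2t}(j-t-\frac12)}\ne0 .
\]
So $(-1)^{t+1}\Lambda(1)>0$, and $-1\notin\cQ_\fn$. \qed

\end{document}
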